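\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Def}{\mathsf D}
\newcommand{\Mom}{\mathsf V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
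\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Learning from One Noisy Copy:\\ Minimax Rates for Convex Losses under Gaussian Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of bounded linear predictors when each training
feature vector is seen once, through Gaussian noise of known covariance, and
the loss is measured on clean features.
Our main result determines the sample-complexity exponent of every nontrivial
convex Lipschitz margin loss. The exponent of $1/\eps$ is $\max\{2,1+\rho/2\}$
if the loss extends to an entire function of finite order $\rho$, and is
infinite otherwise.
We also find the rates for standard losses in the second group.
For logistic regression with norm bound $B$, the minimax excess risk is
$n^{-(2\arsinh(\pi/B)+o(1))/\log\log n}$.
For the hinge loss at noise level $\sigma$, it is of order
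$\log(1+\sigma\sqrt{\log n})/\log n$, and no convex Lipschitz loss is harder.
The logistic and hinge lower bounds also hold for improper learners.
The rates are attained by one pass of projected gradient descent, even on
adversarial sequences, and the dimension enters only through the trace of the
noise covariance. An extension covers Gaussian and polynomial kernels.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Training features are often recorded with additive noise, because of
measurement error or because they were perturbed before release.
Minimizing the loss on such features is inconsistent for the clean prediction
problem. \citet{css2010,css2011} studied this setting without distributional
assumptions on the examples. For the squared loss, one noisy copy of each
example suffices if the noise covariance is known. For unknown noise, they
handle analytic losses with a random number of independent copies, and show
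that one copy is not enough. They name biased gradient estimates and knowledge
of the noise law as possible routes to further losses. This leaves a basic case
open: one copy, known Gaussian noise, and a general convex loss. Which losses
can be learned in this case, and from how many examples?

Two obstacles must be distinguished. The first concerns a method. Only entire
functions of a normal mean have unbiased estimators, so the logistic gradient
has none \citep{stefanski1989}. The second concerns information: two
distributions may have nearly identical noisy versions and require different
predictors. The first obstacle does not imply the second. For example,
well-specified logistic regression has root-$n$ consistent estimators under
Gaussian measurement error \citep{stefanski1987}. We quantify the second
obstacle for agnostic learning.

The analysis asks for a polynomial that is an \emph{approximate subgradient}
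of the loss at every point. This is weaker than uniform approximation of the
derivative, because curvature absorbs part of the error. Such a polynomial
gives an algorithm, since Gaussian smoothing can be inverted exactly on
polynomials. If no such polynomial exists even for steps of one fixed length,
linear programming duality produces two hard distributions in the plane.

\paragraph{Contributions and scope.}
We prove a regret bound and a minimax lower bound for arbitrary convex
Lipschitz margin losses. Together they give the exact polynomial exponent of
every such loss, and the finer rates in Table~\ref{tab:rates}.
In particular, agnostic logistic regression has superpolynomial sample
complexity. This remains true if the learner may output any function and the
true odds are within an arbitrarily small fixed relative error of a logistic
model. We assume clean labels and a known noise covariance, and the lower bounds
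use isotropic noise. For an unspecified loss the rate statements are limits
inferior, since polynomial approximation errors can decay irregularly.
For nonlinear kernels we prove an upper bound only.

\paragraph{Related work.}
Corrected scores for measurement-error models were introduced by
\citet{stefanski1989} and \citet{nakamura1990}. Simulation extrapolation
approximates them by adding further noise \citep{cook1994}. Our update uses the
complex-noise identity of \citet{stefanski1989} and \citet{novick2002}.
\citet{dufraiche2026} invert Gaussian smoothing inside stochastic gradient
descent, for losses that admit an exact inverse. \citet{kim2026} invert it
approximately with auxiliary Gaussian probes, conditioning on an optimizer's
history just before the current noise; Theorem~\ref{thm:regret} uses the same
conditioning.
Deconvolved or smoothed objectives yield upper bounds for correctly specified
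nonlinear and quantile regression \citep{taupin2001,butucea2008,wang2012}.
\citet{loustau2015} obtain minimax classification rates under smoothness
assumptions on the densities, for noise with a polynomially decaying
characteristic function.

Polynomial gradient approximations \citep{zheng2017} and moment-matching lower
bounds \citep{dagan2020} also appear in noninteractive local privacy, where the
learner designs the channel. The duality between approximation and moment
matching is classical in functional estimation \citep{lepski1999,cai2011}.
The scale $\log\log n/\log n$ is known from the estimation of a bounded mixing
distribution \citep{wu2020}. A lower bound for estimation is not by itself a
lower bound for learning, because a good predictor may be easier to find than
its risk. Section~\ref{sec:lower} supplies the construction needed for learning.

\begin{table}[t]
\centering
\small
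\begin{tabular}{llc}
\toprule
Loss $\phi(t)$ & Minimax excess risk & Theorem\\
\midrule
Entire of order $\rho\le2$ & $n^{-1/2+o(1)}$ & \ref{thm:exponent}\\
Entire of order $2<\rho<\infty$ & $n^{-2/(\rho+2)+o(1)}$\,$^\dagger$ & \ref{thm:exponent}\\
Logistic, $B^{-1}\log(1+e^{-Bt})$, $B>0$
 & $n^{-(2\arsinh(\pi/B)+o(1))/\log\log n}$ & \ref{thm:analytic}\\
Squared hinge, $(1/B-t)_+^2/4$, $B>1$
 & $\Theta\big((\log\log n/\log n)^2\big)$ & \ref{thm:nonsmooth}\\
Hinge, $(1/B-t)_+$, $B>1$ & $\Theta(\log\log n/\log n)$ & \ref{thm:nonsmooth}\\
\bottomrule
\end{tabular}
\caption{Rates for a fixed noise level and dimension $d\ge2$. The norm bound $B$
is absorbed into the loss, which is rescaled to be $1$-Lipschitz.
$^\dagger$The upper bound holds for all $n$, and the lower bound along a
subsequence.}
\label{tab:rates}
\end{table}

\section{Gradient descent on noisy features}
\label{sec:algorithm}
\subsection{Problem and observation model}
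Let $\Ball$ be the closed unit ball of $\R^d$, $d\ge2$. A clean example is a
pair $(x,y)\in\Ball\times\{-1,1\}$. The learner observes $(\widetilde x,y)$,
where $\widetilde x=x+\xi$ and $\xi\sim\mathcal N(0,\Sigma)$ is independent.
The covariance is known, and $\norm{\Sigma}_{\rm op}\le\sigma^2$ with
$\sigma>0$. Put $S=1+\tr\Sigma$.

\begin{assumption}[Nontrivial convex loss]
\label{ass:loss}
The loss $\phi:[-1,1]\to\R$ is convex and $1$-Lipschitz, and $\phi'(0)<0$.
\end{assumption}
This assumption is in force throughout. Here $\phi'$ is the right derivative,
or the left derivative at $1$. Up to the reflection $t\mapsto-t$, the last
condition only excludes losses minimized at zero, for which the zero predictor
is always optimal.
For a distribution $P$ of clean examples let $L_P(w)=\E\,\phi(y\inner wx)$.
With $\Sigma=\sigma^2I$, the minimax excess risk is
\begin{equation}
 \Risk_n(\phi)=\inf_{\widehat w}\sup_P
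 \Big\{\E L_P(\widehat w)-\min_{w\in\Ball}L_P(w)\Big\}.
 \label{eq:minimax}
\end{equation}
The infimum is over randomized maps from $n$ independent noisy examples to
$\Ball$. For $n\ge3$ we use two degree scales,
\[
 k_n=\frac{\log n}{\log\log n},\qquad
 \kappa_n=\frac{\log n}{\log(1+\sigma\sqrt{\log n})}.
\]
For fixed $\sigma$ we have $\kappa_n\sim2k_n$. We write $E_k(f;I)$ for the
error of best uniform approximation of $f$ on $I$ by polynomials of degree at
most $k$. Constants $c,C$ may change between occurrences.

\subsection{Polynomial subgradients and the update}
For a real polynomial $g$, define its \emph{subgradient defect}
\begin{equation}
 \Def(g)=\max_{t,u\in[-1,1]}\big\{\phi(t)+g(t)(u-t)-\phi(u)\big\}.
 \label{eq:defect}
\end{equation}
Extend $\inner\cdot\cdot$ bilinearly to $\Cx^d$, and let $\norm\cdot$ be the
Hermitian norm. Let $\zeta=\xi+\ii\xi'$, where $\xi,\xi'$ are independent with
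law $\mathcal N(0,\Sigma)$. The moment cost of $g$ is the seminorm
\begin{equation}
 \Mom(g)=\sup_{w,z\in\Ball}
 \Big(\E\big[\,|g(\inner w{z+\zeta})|^2\norm{z+\zeta}^2\big]\Big)^{1/2}.
 \label{eq:moment}
\end{equation}

\begin{algorithm}[t]
\caption{Gradient descent from one noisy copy}
\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $n$, covariance $\Sigma$, real polynomial $g$, positive bound $\bar V\ge\Mom(g)$
\State $w_1\gets0$
\For{$m=1,\ldots,n$}
 \State Predict with $w_m$ and receive $(\widetilde x_m,y_m)$
 \State Draw a fresh $\xi_m'\sim\mathcal N(0,\Sigma)$ and set
        $\widehat z_m\gets y_m(\widetilde x_m+\ii\xi_m')$
 \State $G_m\gets\operatorname{Re}\big[g(\inner{w_m}{\widehat z_m})\,\widehat z_m\big]$
 \State $w_{m+1}\gets$ the projection of $w_m-G_m/(\bar V\sqrt n)$ onto $\Ball$
\EndFor
\State \Return $n^{-1}\sum_{m=1}^nw_m$
\end{algorithmic}
\end{algorithm}

Apart from drawing $\xi_m'$, a round of Algorithm~\ref{alg:main} takes
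$O(d+\deg g)$ arithmetic operations.

\subsection{Regret and its two costs}
\begin{theorem}[Regret on adaptive sequences]
\label{thm:regret}
Let $(x_m,y_m)$ depend arbitrarily on $w_m$ and on earlier rounds, and let its
noise be drawn afterwards. For every fixed $w\in\Ball$,
Algorithm~\ref{alg:main} satisfies
\begin{equation}
 \frac1n\sum_{m=1}^n\E\big[\phi(y_m\inner{w_m}{x_m})-\phi(y_m\inner w{x_m})\big]
 \le\Def(g)+\frac{\bar V}{\sqrt n}.
 \label{eq:regret}
\end{equation}
In particular, $\Risk_n(\phi)\le\Def(g)+\Mom(g)/\sqrt n$ for every real
polynomial $g$.
\end{theorem}
Given the history and the current clean example, $G_m$ is unbiased for the
polynomial gradient at the clean point. Appendix~\ref{app:upper} proves the
theorem and the next two propositions.

\begin{proposition}[Polynomials with small defect]
\label{prop:defect}
\leavevmode
\begin{enumerate}
\item[(a)] For each $k\ge0$ there is $g$ of degree at most $k$ with $|g|\le1$ on
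$[-2,2]$ and $\Def(g)\le C/(k+1)$. If $\phi'$ is $H$-Lipschitz, the same $g$ has
$\Def(g)\le CH/(k+1)^2$. Here $C$ is universal.
\item[(b)] Let $\phi$ be non-affine and holomorphic on a domain
$\Omega\supset[-1,1]$. There are real polynomials $p,q$ and a holomorphic $v$ on
$\Omega$ such that $\phi'=p+qv$ and, for every real polynomial $\widetilde v$,
\begin{equation}
 \Def(p+q\widetilde v)\le C_\phi\max_{[-1,1]}|v-\widetilde v|^2.
 \label{eq:quadratic}
\end{equation}
\end{enumerate}
\end{proposition}
The square in \eqref{eq:quadratic} is needed for the exact exponents. It does
not require strong convexity: the factor $q$ makes the error vanish where the
curvature does.

\begin{proposition}[Update moments]
\label{prop:moments}
Let $\deg g\le k$. For a universal constant $C$:
\begin{enumerate}
\item[(a)] If $|g|\le1$ on $[-1,1]$, then
$\Mom(g)\le C\sqrt S\,(3+4\sigma\sqrt k)^k$.
\item[(b)] If $|g|\le1$ on $[-2,2]$ and $k\le\kappa_n/40$, then
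$\Mom(g)\le C\sqrt S\,n^{1/16}$.
\end{enumerate}
\end{proposition}

\section{A dual lower bound}
\label{sec:lower}
\subsection{The defect at one step length}
Fix $r\in[1/2,1)$, a compact interval $I\subset[-r,r]$, and $0<h\le1-r$.
Restricting \eqref{eq:defect} to steps of length $h$ gives, for $k\ge0$,
\begin{equation}
 b_k(I,h)=\inf_{\deg g<k}\ \max_{t\in I,\ s=\pm1}
 \big\{\phi(t)+sh\,g(t)-\phi(t+sh)\big\}.
 \label{eq:single-scale}
\end{equation}
When $k=0$, only $g=0$ is allowed.

\begin{theorem}[From a defect to a hard pair]
\label{thm:lower}
There are positive constants $c_\phi$ and $c_{\sigma,r}$, depending only on
their subscripts, such that $\Risk_n(\phi)\ge c_\phi\,b_k(I,h)$ under either of
the following conditions:
\begin{enumerate}
\item[(i)] $nh^2\le c_{\sigma,r}\,\sigma^{2k}k!$;
\item[(ii)] $n\ge3$, $\sigma\ge n^{-1/8}$ and $k\ge4\kappa_n+1$.
\end{enumerate}
\end{theorem}
The dual of \eqref{eq:single-scale} is a random pair $(t,s)$. The sign $s$ is
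uncorrelated with every polynomial in $t$ of degree below $k$, yet moving from
$t$ to $t+sh$ lowers the expected loss. We place $t$ in one feature and a small
multiple of $\pm s$ in another. A good predictor must use the second feature
with the correct sign, which the noise hides. The small size of this feature
accounts for the factor $h^2$ in (i). Appendix~\ref{app:lower} contains the
proofs for this section.

\subsection{Estimating the defect}
\begin{proposition}[Three sources of defect]
\label{prop:sources}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $2h<E_k(\phi;I)$, then $b_k(I,h)\ge h\,(E_k(\phi;I)-2h)$.
\item[(b)] If $\phi'$ is $H$-Lipschitz, then
$b_k(I,h)\ge hE_{k-1}(\phi';I)-Hh^2/2$.
\item[(c)] Suppose $\phi'$ jumps by $J>0$ at $t_0$, and let $\delta>0$ satisfy
$|t_0|+3\delta<1$. Take $I=[t_0-2\delta,t_0+2\delta]$,
$r=\max\{1/2,|t_0|+2\delta\}$ and $h=J\delta/(8k)$. Then
$b_k(I,h)\ge J^2\delta/(32k)$.
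\end{enumerate}
\end{proposition}

\begin{corollary}[A lower bound for every loss]
\label{cor:lower}
For each $r\in[1/2,1)$ there is $c=c(\phi,\sigma,r)>0$ such that, for all $n$,
\begin{equation}
 \Risk_n(\phi)\ge\frac c{\sqrt n},\qquad
 \Risk_n(\phi)\ge c\,\sup_{k\ge1}\,
 \min\Big\{E_k(\phi;[-r,r])^2,\ \frac{\sigma^{2k}k!}{n}\Big\}.
 \label{eq:universal-lower}
\end{equation}
\end{corollary}

\section{Minimax rates}
\label{sec:rates}
The three rate theorems are proved in Appendix~\ref{app:rates}. Each upper bound
is attained by Algorithm~\ref{alg:main}, so it also holds for the average regret
in \eqref{eq:regret}.

\subsection{The exponent of an arbitrary convex loss}
The order of an entire function $F$ is the infimum of those $\rho>0$ for which
$|F(z)|\le\exp(|z|^\rho)$ whenever $|z|$ is large. Let $\rho(\phi)$ be the order
of the entire extension of $\phi$, with $\rho(\phi)=\infty$ if there is none.

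\begin{theorem}[Exact exponent]
\label{thm:exponent}
Fix $d\ge2$ and $\sigma>0$. Then
\begin{equation}
 \liminf_{n\to\infty}\frac{\log(1/\Risk_n(\phi))}{\log n}
 =\min\Big\{\frac12,\ \frac2{\rho(\phi)+2}\Big\}.
 \label{eq:exponent}
\end{equation}
\end{theorem}
Since $\Risk_n$ is nonincreasing, the sample complexity
$n(\eps)=\min\{n:\Risk_n(\phi)\le\eps\}$ satisfies
\[
 \limsup_{\eps\to0}\frac{\log n(\eps)}{\log(1/\eps)}
 =\max\Big\{2,\ 1+\frac{\rho(\phi)}2\Big\}.
\]
Thus polynomially many examples suffice exactly for entire losses of finite
order. Every exponent in $[2,\infty]$ occurs: add to $-t/2+t^2/8$ a small
multiple of a real entire function of the desired order.

\subsection{Analytic losses and logistic regression}
Let $\mathcal E_a$ be the open ellipse with foci $\pm1$ and semi-minor axis
$\sinh a$. If $\phi$ is analytic on $[-1,1]$ but not entire, let
$a(\phi)\in(0,\infty)$ be the largest $a$ for which $\phi$ extends
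holomorphically to $\mathcal E_a$.

\begin{theorem}[Analytic losses]
\label{thm:analytic}
Fix $d\ge2$ and $\sigma>0$. For such a loss,
\begin{equation}
 \liminf_{n\to\infty}\frac{\log(1/\Risk_n(\phi))}{k_n}=2a(\phi).
 \label{eq:analytic}
\end{equation}
For the logistic loss the limit exists, and $a(\phi)=\arsinh(\pi/B)$.
\end{theorem}
The sample complexity of logistic regression is therefore
\[
 n(\eps)=(1/\eps)^{(1+o(1))\log\log(1/\eps)/(2\arsinh(\pi/B))}.
\]
The noise level affects only the $o(1)$ term.

\subsection{Nonsmooth losses and the noise level}
The next result allows $\sigma$ and $d$ to vary with $n$.

\begin{theorem}[Lipschitz and smooth losses]
\label{thm:nonsmooth}
Suppose $n\ge3$, $\sigma\ge n^{-1/8}$ and $1+d\sigma^2\le n^{1/4}$.
For a universal $C$ and a constant $c_\phi>0$ depending only on the loss:
\begin{enumerate}
\item[(a)] Every loss has $\Risk_n(\phi)\le C/\kappa_n$. If $\phi$ is
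nondifferentiable at some point of $(-1,1)$, then
$\Risk_n(\phi)\ge c_\phi/\kappa_n$.
\item[(b)] If $\phi'$ is $H$-Lipschitz, then
$\Risk_n(\phi)\le C(1+H)/\kappa_n^2$. The squared hinge loss has
$\Risk_n(\phi)\ge c_\phi/\kappa_n^2$.
\end{enumerate}
\end{theorem}
Within this range, the hinge rate is $\sigma/\sqrt{\log n}$ when
$\sigma\le1/\sqrt{\log n}$. The noise changes the risk of any fixed predictor
by at most $\sigma$, so optimal correction improves on this elementary bias
bound by only a factor of order $\sqrt{\log n}$.

\subsection{Improper learners and kernels}
The hinge and logistic losses are defined on all of $\R$. For them, let
$\Risk_n^{\rm imp}\le\Risk_n$ be the analogue of \eqref{eq:minimax} in which the
learner may output any measurable $f:\Ball\to\R$, with risk $\E\,\phi(yf(x))$.
The comparator remains linear.

\begin{proposition}[Improper learning does not help]
\label{prop:improper}
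For the hinge loss, the lower bound in Theorem~\ref{thm:nonsmooth}(a) holds for
$\Risk_n^{\rm imp}$ once $n$ exceeds a constant depending on $B$.
For the logistic loss, the limit in Theorem~\ref{thm:analytic} holds for
$\Risk_n^{\rm imp}$. For any fixed $\lambda\in(0,1)$, this limit is unchanged if
$P$ is restricted to satisfy, for some $w^\circ\in\Ball$,
\begin{equation}
 1-\lambda\le e^{-B\inner{w^\circ}x}\,\frac{P(y=1\mid x)}{P(y=-1\mid x)}
 \le1+\lambda\qquad\text{almost surely}.
 \label{eq:odds}
\end{equation}
\end{proposition}

Now let $\Psi$ map $\Ball$ into the unit ball of a real Hilbert space
$\mathcal H$. Suppose that $\Psi$ extends holomorphically, with values in the
complexification of $\mathcal H$, to a neighborhood of
$\{z\in\Cx^d:\norm z\le2\}$. Let $M\ge1$ bound its norm on this ball.
Normalized polynomial kernels have such feature maps with $M$ independent of
$d$. So does the Gaussian kernel $\exp(-\gamma\norm{x-x'}^2/2)$, with
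$M=e^{4\gamma}$.

\begin{proposition}[One copy suffices for analytic kernels]
\label{prop:kernel}
Consider predictors $x\mapsto\inner f{\Psi(x)}$ with $\norm f\le1$, in the
protocol of Theorem~\ref{thm:regret}. For $n\ge3$, there is an algorithm whose
expected average regret against each fixed $f$ is at most
$C_M\log(2S\log n)/\log n$.
\end{proposition}
For fixed $S$, the dependence on $n$ cannot be improved over this class of
feature maps, because it contains $\Psi(x)=x$. Appendix~\ref{app:extensions}
proves both propositions.

\section{Conclusion}
Every convex Lipschitz margin loss can be learned from one copy of each example
under known Gaussian noise. The number of examples needed is governed by the
complex extension of the loss, and is polynomial exactly when that extension is
entire of finite order. Polynomial subgradients give algorithms with the optimal
exponents, and their dual certificates give the matching lower bounds.

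\appendix

\section{Classical facts}
\label{app:facts}
We use the following standard results. See \citet{devore1993} for the
approximation theory and \citet{boas1954} for entire functions.
\begin{enumerate}
\item[(F1)] For each $k\ge0$ there is an even trigonometric polynomial of degree
at most $k$ that is a probability density on $[-\pi,\pi]$, with second moment at
most $C/(k+1)^2$. This is the Jackson kernel.
\item[(F2)] Let $\deg g\le k$ and $|g|\le1$ on $[-1,1]$. Then
$|g'(t)|\le k/\sqrt{1-t^2}$ on $(-1,1)$. Also $|g(z)|\le\Phi(z)^k$ on $\Cx$,
where $\Phi(z)=\max_\pm|z\pm\ii\sqrt{1-z^2}|\le1+2|z|$.
\item[(F3)] A continuous $f$ on $[-1,1]$ extends holomorphically to
$\mathcal E_a$ if and only if $\limsup_kE_k(f;[-1,1])^{1/k}\le e^{-a}$.
\item[(F4)] $E_k(|\cdot|;[-1,1])\ge c/(k+1)$ for a universal $c>0$.
\item[(F5)] A non-polynomial entire function $\sum_jc_jz^j$ has order
$\limsup_j j\log j/\log(1/|c_j|)$. Its order is unchanged by differentiation, by
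adding a polynomial, and by multiplying by a nonzero polynomial.
\end{enumerate}

\section{Regret, defects, and update moments}
\label{app:upper}
\begin{lemma}[Circular mean value]
\label{lem:circular}
If $F$ is a polynomial on $\Cx^d$ with values in a complex Hilbert space, then
$\E F(z+\zeta)=F(z)$.
\end{lemma}
\begin{proof}
For every real $\theta$, the vector $e^{\ii\theta}\zeta$ has the law of $\zeta$.
Hence each homogeneous term of positive degree in $\zeta$ has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Put $z_m=y_mx_m$. Let $\mathcal G_m$ be generated by all earlier rounds and by
$(x_m,y_m)$. Given $\mathcal G_m$, the vectors $w_m,z_m$ are fixed and
$\widehat z_m$ has the law of $z_m+\zeta$. Lemma~\ref{lem:circular} gives
$\E[G_m\mid\mathcal G_m]=g(\inner{w_m}{z_m})z_m$. By \eqref{eq:defect},
\[
 \phi(\inner{w_m}{z_m})-\phi(\inner w{z_m})
 \le\Def(g)+\E[\inner{G_m}{w_m-w}\mid\mathcal G_m].
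\]
Let $\eta=1/(\bar V\sqrt n)$. As in \citet{zinkevich2003}, nonexpansiveness of
the projection yields
\[
 2\eta\inner{G_m}{w_m-w}\le\norm{w_m-w}^2-\norm{w_{m+1}-w}^2+\eta^2\norm{G_m}^2.
\]
Sum over $m$, and use $\norm{w_1-w}\le1$ and $\E\norm{G_m}^2\le\bar V^2$. This
proves \eqref{eq:regret}. For independent examples from $P$, the left side of
\eqref{eq:regret} equals $n^{-1}\sum_m\E L_P(w_m)-L_P(w)$. Convexity of $L_P$
gives the bound on $\Risk_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Write $\Delta(u,t)=\phi(u)-\phi(t)-\phi'(t)(u-t)\ge0$.

(a) Extend $\phi$ to $\R$ by its tangent lines at $\pm1$. This preserves
convexity and both Lipschitz conditions. Let $\Theta$ have the density in (F1).
The function $\theta\mapsto\E\,\phi'(2\cos(\theta+\Theta))$ is an even
trigonometric polynomial of degree at most $k$. It therefore equals
$g(2\cos\theta)$ for a polynomial $g$ of degree at most $k$, and $|g|\le1$ on
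$[-2,2]$. For $t=2\cos\theta$ put $T=2\cos(\theta+\Theta)$. Then
$g(t)=\E\,\phi'(T)$ and $\E(T-t)^2\le C/(k+1)^2$. Moreover,
\[
 \phi(t)+\phi'(T)(u-t)-\phi(u)=\Delta(t,T)-\Delta(u,T)\le\Delta(t,T).
\]
The right side is at most $2|T-t|$, and at most $H(T-t)^2/2$ in the smooth case.
Take expectations.

(b) The function $\phi''$ has finitely many zeros in $[-1,1]$. Let $q$ be a real
polynomial with exactly these zeros and multiplicities. Choose its sign so that
$\phi''/q$ is positive on $[-1,1]$. Then $q\ge0$ and $\phi''\ge c_1q$ on
$[-1,1]$, for some $c_1>0$. Let $p$ be the Hermite interpolant of $\phi'$ at the
zeros of $q$, with $p=0$ if there are none. Then $v=(\phi'-p)/q$ is holomorphic
on $\Omega$.

On polynomials $Q$ of degree at most $\deg q$, the map
$Q\mapsto\int_0^1(1-s)|Q(s)|\,ds$ is a norm. It therefore dominates $c_2|Q(0)|$
for some $c_2>0$. Applying this to $Q(s)=q(t+s(u-t))$ gives, for $t,u\in[-1,1]$,
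\[
 \Delta(u,t)=(u-t)^2\int_0^1(1-s)\,\phi''(t+s(u-t))\,ds\ge c_1c_2\,q(t)(u-t)^2.
\]
Let $g=p+q\widetilde v$ and $\delta=\max_{[-1,1]}|v-\widetilde v|$. The
expression in \eqref{eq:defect} equals
\[
 (g(t)-\phi'(t))(u-t)-\Delta(u,t)
 \le q(t)\big[\delta|u-t|-c_1c_2(u-t)^2\big]
 \le\frac{q(t)\,\delta^2}{4c_1c_2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Fix $w,z\in\Ball$, and put $t=\inner wz$ and $Z=\inner w\zeta$. Gaussian moment
bounds give $(\E\norm{z+\zeta}^4)^{1/4}\le C\sqrt S$. By Cauchy--Schwarz it
remains to bound $(\E|g(t+Z)|^4)^{1/4}$. We may assume $k\ge1$. The modulus
$|Z|$ is stochastically dominated by $\sigma\sqrt{2W}$, where $W$ is a standard
exponential variable.

(a) By (F2), $|g(t+Z)|\le(3+2|Z|)^k$. Since $\E W^{2k}\le(2k)^{2k}$, we have
$(\E|Z|^{4k})^{1/(4k)}\le2\sigma\sqrt k$. Minkowski's inequality gives the claim.

(b) We first show that $\Phi((t+Z)/2)\le1+3|Z|$. If $|Z|\ge1/2$, this follows
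from $\Phi((t+Z)/2)\le2+|Z|$. Otherwise $(t+Z)/2$ lies in the disc $|u|\le3/4$.
On that disc both functions $u\pm\ii\sqrt{1-u^2}$ are holomorphic, with
derivative at most $3$ in modulus. They have modulus one at $u=t/2$, which
proves the inequality. Applying (F2) to $g(2\,\cdot)$ now gives
$|g(t+Z)|\le(1+3|Z|)^k$.

Put $L=\log n$. For $x,\lambda\ge0$ we have
$\log(1+\lambda x)\le(1+\lambda)\log(1+x)$. Use this with $x=\sigma\sqrt L$ and
$\lambda=3\sqrt{2W/L}\le3/2+3W/L$. Since $k\le\kappa_n/40$,
\[
 4k\log(1+3\sigma\sqrt{2W})\le\frac L{10}\Big(\frac52+\frac{3W}L\Big)
 =\frac L4+\frac{3W}{10}.
\]
Hence $\E|g(t+Z)|^4\le(10/7)\,n^{1/4}$.
\end{proof}

\section{The hard pair}
\label{app:lower}
\subsection{Dual certificate and planar embedding}
Replace the maximum in \eqref{eq:single-scale} by a maximum over probability
laws on $I\times\{-1,1\}$. These laws form a weakly compact convex set, and the
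objective is affine and continuous in each argument. The minimax theorem
\citep{sion1958} permits an exchange of the infimum and the maximum. The inner
infimum is $-\infty$ unless the term containing $g$ vanishes for every $g$.
Hence there is a random pair $(t,s)$ in $I\times\{-1,1\}$ with
\begin{equation}
 \E[s\,t^j]=0\quad(0\le j<k),\qquad
 \E[\phi(t)-\phi(t+sh)]=b_k(I,h).
 \label{eq:certificate}
\end{equation}
Put $\beta=h/\sqrt{1-r}$. In the first two coordinates of $\R^d$, define
\[
 x^\pm=\big(t/\sqrt r,\ \pm s\beta\big),\qquad
 w^\circ=(\sqrt r,\,0),\qquad
 w^\pm=\big(\sqrt r,\ \pm\sqrt{1-r}\big).
\]
All these vectors lie in $\Ball$, because $t^2/r\le r$ and $\beta^2\le1-r$. They
satisfy
\begin{equation}
 \inner{w^\circ}{x^\pm}=t,\qquad\inner{w^\pm}{x^\pm}=t+sh.
 \label{eq:margins}
\end{equation}
Let $\nu^\pm$ be the law of $x^\pm$.

\begin{lemma}[The noise hides the sign]
\label{lem:hidden}
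Let $P^\pm$ be distributions of clean examples, each with mass at least $1/4$ at
$(x,y)=(0,1)$. Suppose $P^+-P^-=\alpha(\nu^+-\nu^-)\otimes\delta_1$ with
$0\le\alpha\le1/2$. Let $\TV_n$ be the total variation distance between the two
laws of $n$ noisy examples. Then
\begin{equation}
 \TV_n^2\le C_{\sigma,r}\,\frac{nh^2}{\sigma^{2k}k!}.
 \label{eq:tv}
\end{equation}
Under condition (ii) of Theorem~\ref{thm:lower}, also $\TV_n\le n^{-2}$.
\end{lemma}
\begin{proof}
The remaining coordinates are pure noise and can be ignored. Define a signed
measure on $[-1,1]$ by $\tau(A)=\E[s\,\mathbf 1\{t/\sqrt r\in A\}]$. It has
total variation norm at most one, annihilates polynomials of degree below $k$,
and satisfies $\nu^+-\nu^-=\tau\otimes(\delta_\beta-\delta_{-\beta})$.

Let $Q^\pm$ be the laws of one noisy example, and let $N_\sigma$ denote the
centered Gaussian density with variance $\sigma^2$ per coordinate. On the label
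$y=1$, the density of $Q^-$ is at least $N_\sigma/4$. We have the identity
\[
 \int\frac{N_\sigma(x-u)N_\sigma(x-u')}{N_\sigma(x)}\,dx=e^{\inner u{u'}/\sigma^2}.
\]
Applying it and expanding the exponential in the first coordinate gives
\[
 \chi^2(Q^+\Vert Q^-)
 \le16\alpha^2\sinh(\beta^2/\sigma^2)
   \sum_{j\ge k}\frac{\big(\int u^j\,d\tau\big)^2}{\sigma^{2j}j!}
 \le\frac{4\beta^2\sinh(\sigma^{-2})\,e^{1/\sigma^2}}{\sigma^{2k}k!}.
\]
Relative entropy is additive over examples and is at most $\chi^2$. Pinsker's
inequality now gives \eqref{eq:tv}.

For the second claim, expand the one-dimensional density in Chebyshev
polynomials: $N_\sigma(x-u)=\sum_jc_j(x)T_j(u)$ for $u\in[-1,1]$. For $j\ge1$ and
$a>0$, shifting the contour in
$c_j(x)=\pi^{-1}\int_{-\pi}^\pi N_\sigma(x-\cos\theta)e^{\ii j\theta}d\theta$ gives
\[
 |c_j(x)|\le\frac{e^{-ja}}\pi\int_{-\pi}^\pi
 |N_\sigma(x-\cos(\theta+\ii a))|\,d\theta.
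\]
For complex $z$ we have
$\int|N_\sigma(x-z)|\,dx=\exp((\operatorname{Im}z)^2/(2\sigma^2))$. Also
$|\operatorname{Im}\cos(\theta+\ii a)|\le\sinh a$. Choose
$\sinh a=\sigma\sqrt{\log n}$. Then $\int|c_j(x)|\,dx\le2\sqrt n\,e^{-ja}$ and
$e^a\ge1+\sigma\sqrt{\log n}$. Under (ii),
\[
 \norm{\tau*N_\sigma}_{L^1}\le2\sqrt n\sum_{j\ge k}e^{-ja}
 =\frac{2\sqrt n\,e^{-(k-1)a}}{e^a-1}\le2n^{1/2+1/8-4}.
\]
Finally, $\TV_n\le n\TV_1\le n\alpha\norm{\tau*N_\sigma}_{L^1}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $b=b_k(I,h)$ is positive. By Assumption~\ref{ass:loss} and
right continuity of $\phi'$, there is $t_1\in(0,1/2]$ with $\phi'(t_1)<0$. Put
$a_0=-t_1\phi'(t_1)\in(0,1/2]$ and $\alpha=a_0/4$. Monotonicity of $\phi'$ gives
$(-t_1)\phi'(-t_1)\ge a_0$.

Give every example the label $y=1$, and let the law of $x$ under $P^\pm$ be
\[
 \alpha\nu^\pm+\tfrac12\delta_0+(\tfrac12-\alpha)\mu,
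\]
where $\mu$ is a probability measure on the two points $(\pm t_1/\sqrt r,0)$.
As $\mu$ varies, the integral of $\inner{w^\circ}x\phi'(\inner{w^\circ}x)$ against
$(\frac12-\alpha)\mu$ covers $[-a_0/4,a_0/4]$. Since
$|\alpha\,\E[t\phi'(t)]|\le a_0/4$, we can choose $\mu$ so that these two
contributions cancel.

Let $\bar P=(P^++P^-)/2$. The vector $\E_{\bar P}[\phi'(\inner{w^\circ}x)x]$ is a
subgradient of $L_{\bar P}$ at $w^\circ$. Its first coordinate vanishes by the
choice of $\mu$, and its second by symmetry. Thus $w^\circ$ minimizes
$L_{\bar P}$. Write $e_\pm(w)=L_{P^\pm}(w)-\min_{\Ball}L_{P^\pm}\ge0$. The
predictors $w^\circ$ and $w^\pm$ agree at the origin and on the support of $\mu$.
By \eqref{eq:certificate} and \eqref{eq:margins}, every $w\in\Ball$ satisfies
\[
 e_+(w)+e_-(w)\ge\sum_\pm\big[L_{P^\pm}(w^\circ)-L_{P^\pm}(w^\pm)\big]=2\alpha b.
\]
Integrate this against the minimum of the two sample densities. For any learner,
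the two expected excess risks sum to at least $2\alpha b(1-\TV_n)$.
For small enough $c_{\sigma,r}$, Lemma~\ref{lem:hidden} gives $\TV_n\le1/2$ under
either condition. Hence $\Risk_n\ge\alpha b/2$.
\end{proof}

\subsection{Lower bounds on the defect}
\begin{proof}[Proof of Proposition~\ref{prop:sources}]
If the maximum in \eqref{eq:single-scale} is at most $b$ for some $g$, then
\begin{equation}
 \frac{\phi(t)-\phi(t-h)}h-\frac bh\ \le\ g(t)\ \le\
 \frac{\phi(t+h)-\phi(t)}h+\frac bh\qquad(t\in I).
 \label{eq:sandwich}
\end{equation}

(a) If the claim fails, \eqref{eq:sandwich} holds for some $g$ of degree below
$k$ and some $0\le b<h(E_k(\phi;I)-2h)$. By convexity,
$\phi'(t-h)-b/h\le g(t)\le\phi'(t+h)+b/h$ on $I$. Let $t_c$ be the midpoint of
$I$. Each integral $\int_{t_c}^t\phi'(u\pm h)\,du$ differs from
$\phi(t)-\phi(t_c)$ by at most $2h$. Since $|t-t_c|\le1$, the polynomial
$\phi(t_c)+\int_{t_c}^tg$ is within $2h+b/h<E_k(\phi;I)$ of $\phi$ on $I$. Its
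degree is at most $k$, which is a contradiction.

(b) The expression in \eqref{eq:single-scale} is at least
$sh(g(t)-\phi'(t))-Hh^2/2$. Maximize over $s$ and $t$.

(c) Here $J\le2$, so $h\le\delta\le1-r$. Suppose \eqref{eq:sandwich} holds with
$b=Jh/4$. Then $|g|\le3/2$ on $I$. The lower inequality at $t_0+h$ and the upper
inequality at $t_0-h$ give $g(t_0+h)-g(t_0-h)\ge J/2$. On the other hand, (F2)
rescaled to $I$ gives $|g'|\le3k/(2\delta)$ on $[t_0-\delta,t_0+\delta]$. The
same difference is therefore at most $3kh/\delta=3J/8$. This contradiction shows
that $b_k(I,h)\ge Jh/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For the first bound take $k=0$, $I=[-r,r]$ and $h=c_1/\sqrt n$. Choose $c_1$ so
small that $h\le\min\{t_1,1-r\}$ and condition (i) holds, with $t_1$ as in the
proof of Theorem~\ref{thm:lower}. Then
$b_0(I,h)\ge\phi(0)-\phi(h)\ge|\phi'(t_1)|\,h$.

For the second bound fix $k\ge1$ with $E=E_k(\phi;I)>0$, and note that $E\le1$.
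Take
\[
 h=c_2\min\big\{E,\ (\sigma^{2k}k!/n)^{1/2}\big\},\qquad
 c_2=\min\big\{1/4,\ 1-r,\ c_{\sigma,r}^{1/2}\big\}.
\]
Condition (i) holds, and Proposition~\ref{prop:sources}(a) gives
$b_k(I,h)\ge hE/2\ge2h^2$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Proofs of the rates}
\label{app:rates}
We repeatedly use the following elementary fact. If $k\sim\lambda k_n$ with
$\lambda>0$ fixed, then both $k^k$ and $k!$ equal $n^{\lambda+o(1)}$, and
$C^k=n^{o(1)}$ for each fixed $C>0$. In the first two proofs, constants may
depend on all fixed parameters.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\theta_*$ be the left side of \eqref{eq:exponent}.

\emph{Upper bound on the risk.} If $\rho(\phi)=\infty$, it suffices that
$\Risk_n\le2$. If $\phi$ is a polynomial, $g=\phi'$ has zero defect and gives
$\Risk_n\le C/\sqrt n$. Otherwise fix $\rho>\max\{2,\rho(\phi)\}$, and take
$p,q,v$ from Proposition~\ref{prop:defect}(b) with $\Omega=\Cx$. By (F5), $v$ has
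order $\rho(\phi)$, so its Taylor coefficients satisfy $|c_j|\le Cj^{-j/\rho}$
for $j\ge1$. For $k\ge2$ let $g=p+q\sum_{j\le k}c_jt^j$. The Taylor tail is at
most $Ck^{-k/\rho}$ on $[-1,1]$, so
\[
 \Def(g)\le Ck^{-2k/\rho}.
\]
Proposition~\ref{prop:moments}(a) gives $\Mom(q\,t^j)\le C^jj^{j/2}$ for
$j\ge1$. Since $\Mom$ is a seminorm and $\rho>2$,
\[
 \Mom(g)\le C^kk^{k(1/2-1/\rho)}.
\]
Choose $k\sim\rho k_n/(\rho+2)$. Both $\Def(g)$ and $\Mom(g)/\sqrt n$ are then
at most $n^{-2/(\rho+2)+o(1)}$. Theorem~\ref{thm:regret} gives
$\theta_*\ge2/(\rho+2)$. Let $\rho$ decrease to $\max\{2,\rho(\phi)\}$.

\emph{Lower bound on the risk.} Corollary~\ref{cor:lower} gives
$\theta_*\le1/2$. There is nothing more to prove if $\theta_*=0$. Otherwise let
$0<\theta<\theta_*$, so that $\Risk_n\le n^{-\theta}$ for all large $n$. Fix
$r\in[1/2,1)$, write $E_k=E_k(\phi;[-r,r])$, and let $c$ be the constant in
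\eqref{eq:universal-lower}. For large $k$, take the largest integer $n$ with
$n^{1-\theta}<c\,\sigma^{2k}k!$. Then
$c\,\sigma^{2k}k!/n>n^{-\theta}\ge\Risk_n$, so \eqref{eq:universal-lower} forces
$cE_k^2\le n^{-\theta}$. Thus
\[
 E_k\le k^{-(1+o(1))k/\rho_\theta},\qquad\rho_\theta=2(1-\theta)/\theta.
\]
Such decay implies that $\phi$ is entire of order at most $\rho_\theta$
\citep{varga1968}; we recall the argument. Let $p_k$ be the best approximants on
$[-r,r]$. By (F2),
\[
 |p_{k+1}(z)-p_k(z)|\le2E_k(1+2|z|/r)^{k+1}.
\]
By (F5), the series $\sum_kE_ku^{k+1}$ is entire in $u$, of order at most
$\rho_\theta$. Hence $p_k$ converges locally uniformly to an entire function of
order at most $\rho_\theta$ that equals $\phi$ on $[-r,r]$. By the identity
theorem this function does not depend on $r$, and by continuity it equals $\phi$
on $[-1,1]$. Therefore $\rho(\phi)\le\rho_\theta$, which is the inequality
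$\theta\le2/(\rho(\phi)+2)$. Let $\theta$ increase to $\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
\emph{Upper bound on the risk.} Fix $0<a<a(\phi)$ and $\eta\in(0,1)$. Use
Proposition~\ref{prop:defect}(b) with $\Omega=\mathcal E_{a(\phi)}$, and let
$\widetilde v$ be the best approximant of $v$ of degree
$k=\lfloor(1-\eta)k_n\rfloor$. By (F3), $g=p+q\widetilde v$ has
$\Def(g)\le Ce^{-2ak}$ and is bounded on $[-1,1]$ uniformly in $k$.
Proposition~\ref{prop:moments}(a) gives $\Mom(g)/\sqrt n\le n^{-\eta/2+o(1)}$,
which is negligible beside $e^{-2ak}$. The limit inferior in
\eqref{eq:analytic} is thus at least $2a(1-\eta)$. Let $a\uparrow a(\phi)$ and
$\eta\downarrow0$.

\emph{Lower bound on the risk.} Fix $a>a'>a(\phi)$, and choose $r\in[1/2,1)$
with $r\mathcal E_a\supset\mathcal E_{a'}$. Suppose that
$E_k(\phi;[-r,r])\le e^{-ak}$ for all large $k$. Then (F3) and the identity
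theorem would extend $\phi$ to $\mathcal E_{a'}$, which is impossible. Hence
$E_k(\phi;[-r,r])>e^{-ak}$ for infinitely many $k$. For these $k$ take
$n=\lfloor\sigma^{2k}k!\rfloor$, so that $k\sim k_n$. Corollary~\ref{cor:lower}
gives $\Risk_n\ge ce^{-2ak}$. Letting $a\downarrow a(\phi)$ proves
\eqref{eq:analytic}.

\emph{The logistic loss.} Here $\phi'(t)=-1/(1+e^{Bt})$ has its poles at the odd
multiples of $\ii\pi/B$. Hence $a(\phi)=\arsinh(\pi/B)$. The product formula for
$\cosh$ gives
\[
 B\phi(t)=\log2-\frac{Bt}2
 +\sum_{\ell=1,3,5,\ldots}\log\Big(1+\frac{B^2t^2}{\pi^2\ell^2}\Big).
\]
Put $t=r\cos\theta$ and $a_\ell=\arsinh(\pi\ell/(Br))$. We have
$\sinh^2a_\ell+\cos^2\theta=\frac14e^{2a_\ell}|1+e^{-2a_\ell+2\ii\theta}|^2$.
The $\ell$th summand is therefore a constant plus
\[
 2\sum_{j\ge1}\frac{(-1)^{j+1}}j\,e^{-2ja_\ell}\cos(2j\theta).
\]
For fixed $j$, all summands contribute with the same sign. The coefficient of
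$\cos(2j\theta)$ in $\phi(r\cos\theta)$ thus has modulus at least
$2e^{-2ja_1}/(Bj)$. Any coefficient of index above $k$ has modulus at most
$2E_k(\phi;[-r,r])$. Taking $2j\in\{k+1,k+2\}$ gives
\begin{equation}
 E_k(\phi;[-r,r])\ge\frac{2\,e^{-(k+2)a_1}}{B(k+2)}\qquad\text{for every }k\ge1.
 \label{eq:logistic-approx}
\end{equation}
Apply Corollary~\ref{cor:lower} with $k=\lceil(1+\eta)k_n\rceil$, for which
$\sigma^{2k}k!\ge n$ eventually. The limit superior of $\log(1/\Risk_n)/k_n$ is
at most $2(1+\eta)a_1$. Let $\eta\downarrow0$ and $r\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
The assumptions give $n^{-1/8}\le\sigma\le n^{1/8}$, and hence
$1\le\kappa_n\le2n^{1/8}\log n$. Take $g$ from
Proposition~\ref{prop:defect}(a) with $k=\lfloor\kappa_n/40\rfloor$, so that
$1/(k+1)\le40/\kappa_n$. Since $S\le n^{1/4}$,
Proposition~\ref{prop:moments}(b) gives
\[
 \Mom(g)/\sqrt n\le Cn^{-5/16}\le C'/\kappa_n^2\le C'/\kappa_n.
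\]
Theorem~\ref{thm:regret} proves both upper bounds.

For the lower bounds take $k=\lceil4\kappa_n\rceil+1\le6\kappa_n$ and use
Theorem~\ref{thm:lower}(ii). Part (a) follows from
Proposition~\ref{prop:sources}(c). For the squared hinge loss, $\phi'$ is
$1/2$-Lipschitz and equals an affine function minus $|t-1/B|/4$. On a fixed
small interval $I$ centered at $1/B$, (F4) gives $E_{k-1}(\phi';I)\ge c_B/k$.
Proposition~\ref{prop:sources}(b), with $h$ a sufficiently small multiple of
$1/k$, then gives $b_k(I,h)\ge c_B'/k^2$.
\end{proof}

\section{Improper learners and kernel predictors}
\label{app:extensions}
\begin{proof}[Proof of Proposition~\ref{prop:improper}]
Only the lower bounds need proof. Keep the notation of
Appendix~\ref{app:lower}, and put $\bar\nu=(\nu^++\nu^-)/2$. For $t\in I$ let
$\omega(t)=\phi'(t)/\phi'(-t)$. For the intervals chosen below, $\omega$ is well
defined, nonnegative and bounded. Let $\alpha=1/(2+2\sup_I\omega)$ and
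$\lambda\in(0,1]$. Define $P^\pm$ as the sum of three parts:
\begin{itemize}
\item the measure $\alpha[\lambda\nu^\pm+(1-\lambda)\bar\nu]$, with label $1$;
\item the measure $\alpha\,\omega(\inner{w^\circ}x)\,\bar\nu(dx)$, with label $-1$;
\item the remaining mass, which is at least $1/2$, split equally between $(0,1)$
and $(0,-1)$.
\end{itemize}
Lemma~\ref{lem:hidden} applies, with $\alpha\lambda$ in place of $\alpha$.

Consider $\bar P=(P^++P^-)/2$. At a nonzero point $x$ with $\inner{w^\circ}x=t$,
the conditional risk of a prediction $u\in\R$ is proportional to
$\phi(u)+\omega(t)\phi(-u)$. By the choice of $\omega$, this is minimized at
$u=t$. At $x=0$ the prediction $0$ is optimal. Thus $w^\circ$ is optimal under
$\bar P$ among all measurable predictors.

Let $\Lambda(t)=\frac12[\phi(t+h)+\phi(t-h)]-\phi(t)$. Under $\bar\nu$, the second
coordinate is symmetric given the first. For either sign,
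\[
 \Gamma:=L_{P^\pm}(w^\circ)-L_{P^\pm}(w^\pm)
 =\alpha\big\{\lambda b_k(I,h)-(1-\lambda)\E\Lambda(t)-\E[\omega(t)\Lambda(-t)]\big\}.
\]
The two excess risks of any measurable predictor therefore sum to at least
$2\Gamma$. Each may be negative, but is at least $-\phi(0)$, since $\phi\ge0$ and
the zero predictor is a comparator. Splitting the two sample laws into their
common part and the remainders gives, when $\Gamma\ge0$,
\begin{equation}
 \Risk_n^{\rm imp}\ge\Gamma(1-\TV_n)-\phi(0)\TV_n.
 \label{eq:improper}
\end{equation}

For the hinge loss take $\lambda=1$, $t_0=1/B$ and $3\delta<\min\{t_0,1-t_0\}$.
Let $k=\lceil4\kappa_n\rceil+1$, and choose $I,h$ as in
Proposition~\ref{prop:sources}(c). For $t\in I$ the loss is affine with slope
$-1$ on $[-t-h,-t+h]$. Hence $\omega(t)\in\{0,1\}$ and $\Lambda(-t)=0$. This
gives $\Gamma\ge c_B/\kappa_n$, while $\TV_n\le n^{-2}$. The claim follows from
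\eqref{eq:improper} and $\kappa_n\le2n^{1/8}\log n$.

For the logistic loss take $I=[-r,r]$ and any fixed $\lambda\in(0,1)$. Now
$\omega(t)=e^{-Bt}$ and $\Lambda\le Bh^2/8$. Since $0\le d\nu^\pm/d\bar\nu\le2$,
both distributions satisfy \eqref{eq:odds}. Let $k=\lceil(1+\eta)k_n\rceil$,
$E=E_k(\phi;I)$ and $h=c_1E$. For a small constant $c_1$ depending on
$\lambda,B,r$, Proposition~\ref{prop:sources}(a) gives
\[
 \Gamma\ge\alpha\big\{\lambda h(E-2h)-(1+e^B)Bh^2/8\big\}\ge cE^2.
\]
By \eqref{eq:logistic-approx}, $E^2\ge\exp(-(2(1+\eta)a_1+o(1))k_n)$. By
\eqref{eq:tv}, $\TV_n\le n^{-\eta/2+o(1)}$, which is negligible in
\eqref{eq:improper}. Let $\eta\downarrow0$ and $r\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Take $g$ of degree at most $k$ from Proposition~\ref{prop:defect}(a). For
$\norm f\le1$ and $y=\pm1$, define the holomorphic map
\[
 F(z)=y\,g\big(y\inner f{\Psi(z)}\big)\,\Psi(z).
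\]
By (F2), $\norm{F(z)}\le A:=M(1+2M)^k$ whenever $\norm z\le2$. Cauchy's estimate
on complex lines bounds the homogeneous Taylor term of degree $j$ by
$A(\norm z/2)^j$. Choose an integer $1\le N\le C_M(k+1)$ with
$A2^{-N}\le1/(k+1)$, and let $F_N$ be the Taylor polynomial of degree $N$ at the
origin. Then
\[
 \sup_{x\in\Ball}\norm{F(x)-F_N(x)}\le\frac1{k+1},\qquad
 \norm{F_N(z)}\le2A\max\{1,\norm z\}^N\quad(z\in\Cx^d).
\]
Run projected gradient descent on the unit ball of $\mathcal H$ with
$G_m=\operatorname{Re}F_N(\widetilde x_m+\ii\xi_m')$, where $F_N$ is formed from
the current iterate and label. By Lemma~\ref{lem:circular}, the conditional mean
of $G_m$ is $F_N(x_m)$. The Gaussian moment bound
$(\E\norm\zeta^{2N})^{1/(2N)}\le C\sqrt{NS}$ gives
\[
 (\E\norm{G_m}^2)^{1/2}\le\bar V:=\big(C_MS(k+1)\big)^{C_M(k+1)}.
\]
Repeating the proof of Theorem~\ref{thm:regret} bounds the expected average
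regret by
\[
 \Def(g)+\frac2{k+1}+\frac{\bar V}{\sqrt n}.
\]
Take $k+1=\lfloor c_M\log n/\log(2S\log n)\rfloor$. For small enough $c_M$ we
have $\bar V\le n^{1/4}$, and the claim follows. If this integer is zero, the
claim follows from the trivial regret bound $2$.
\end{proof}
For the Gaussian kernel, the feature map is
$\Psi(z)=e^{-\gamma\inner zz/2}\big(\gamma^{j/2}z^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$.
It satisfies $\norm{\Psi(z)}\le e^{\gamma\norm z^2}$, which justifies the value
$M=e^{4\gamma}$ stated in Section~\ref{sec:rates}.

\end{document}
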